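# A memory-optimal safe learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns on hardware must respect its safety constraints in every experiment, often with very little memory. Algorithms of the SafeOpt family, including the lightweight variant CoLSafe, keep confidence intervals for every policy parameter. We give a safe learning algorithm that stores no data set, no safe set, and no copy of its best parameter. Its safety guarantee holds on arbitrary bounded parameter sets and for noise of bounded variance. For $d\ge3$ parameters, it finds a policy that is $\varepsilon$-optimal among those connected to the safe seed with margin $\sqrt\varepsilon$. At confidence $1-\delta$, it uses
$$(d+1)\log_2\frac1\varepsilon+\log_2\ln\frac1{\varepsilon\delta}+O(1)$$
bits, and we prove that this is optimal up to the additive constant. At fixed confidence, the number of experiments is also minimax optimal up to logarithmic factors.

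## I. Introduction

When a policy is tuned on a physical system, one bad experiment can cause damage. SafeOpt [1], [2] avoids such experiments with high probability by growing a set of certified parameters from a safe seed. Its Gaussian process model is expensive, so Baumann, Kowalczyk, Tiels, and Wachel [3] replaced it with the Nadaraya-Watson estimator. The main theorem of [3] states that the resulting algorithm, CoLSafe, is safe with high probability for a finite parameter set, Lipschitz constraints, and sub-Gaussian noise.

Cheaper inference does not remove the cost of storage. CoLSafe maintains intervals for each parameter, which means on the order of $\varepsilon^{-d}$ numbers on a grid of resolution $\varepsilon$. In this paper, we determine how much memory is actually needed.

Holding one parameter vector takes about $d\log_2(1/\varepsilon)$ bits, and averaging out noise takes another $\log_2(1/\varepsilon)$. It may seem that the best reward seen so far needs a further register of that size. We show that it does not. Our algorithm encodes this record as an offset from the unknown reward at its current location. As the location is specified more finely, the offset needs fewer bits. The record is later recovered, without drift, from new measurements.

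**Contributions.** We

- give an algorithm with the safety guarantee of [3] on any bounded parameter set, finite or not, assuming only a variance bound on the noise;
- prove its optimality over the connected safe region, with logarithmic memory and an explicit bound on the number of experiments (Theorem 1);
- prove a memory lower bound (Theorem 2) that, for the margins in Corollary 1, matches up to an additive constant when $d\ge3$ and in the leading term when $d=2$.

**Related work.** The closest successor of [3] is [4], which adds an optimality guarantee on finite parameter sets. Murali, Deka, and Baumann [5] treat Markov decision processes and obtain constant-time estimator updates by storing statistics at every grid point. Fiedler et al. [6] derive safety from a Lipschitz constant and bounded noise. All of these methods store their data or a table over the domain.

Without safety constraints, Zhu and Huang [7] show that $\Theta(\log T)$ bits are necessary and sufficient for near-optimal regret in Lipschitz bandits with horizon $T$. Trade-offs between memory and batches are studied in [8]. We consider finding a near-optimal parameter instead of regret, and we determine the leading constant and the second-order term of the memory. We are not aware of an earlier result of this precision for noisy Lipschitz optimization, even without constraints.

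Several of our tools are classical. Testing with a bounded counter, and likelihood-ratio lower bounds for finite memory, go back to Hellman and Cover [9]. Leighton and Rivest [10] used tree formulas for Markov chains in such lower bounds. Exploring a graph by a random walk to save memory is due to Aleliunas et al. [11]. Truncation for heavy tails [12] and hierarchical search for Lipschitz rewards [13] are standard. The new ingredient is the encoding of the record in Section III-B.

## II. Problem setting

A policy for an unknown dynamical system has parameters $a\in\mathcal A\subseteq[0,1]^d$. The set $\mathcal A$ is known and otherwise arbitrary. We want to maximize an unknown reward $f$, while every experiment must satisfy unknown constraints $g_i(a)\ge0$, $i=1,\dots,q$. Write $g=\min_i g_i$.

**Assumption 1.** We know a nonempty set $S_0\subseteq\mathcal A$ on which $g\ge0$.

**Assumption 2.** An experiment at $a$ returns $\hat f(a)=f(a)+\omega_0$ and $\hat g_i(a)=g_i(a)+\omega_i$. Given the past, the law of $(\omega_0,\dots,\omega_q)$ depends only on $a$. Each $\omega_i$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$ is known.

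**Assumption 3.** The functions $f$ and $g_i$ are $L$-Lipschitz in the Euclidean norm, where $L>0$ is known.

Assumption 2 includes the i.i.d. sub-Gaussian noise of [3]. It also allows heavy tails and noise laws that vary with $a$. The next assumption is absent from [3]. We use it for optimality only.

**Assumption 4.** We know $B>0$ with $|f|\le B$.

Fix an accuracy $\varepsilon$ and a margin $\gamma$ with $0<\varepsilon\le\gamma\le1$. Let $\mathcal C_\gamma$ be the set of endpoints of finite sequences in $\mathcal A$ that start in $S_0$, have steps of length at most $\gamma/(4L\sqrt d)$, and satisfy $g\ge\gamma$ at every point. Our benchmark is
$$f^*_\gamma=\sup_{a\in\mathcal C_\gamma}f(a),\qquad \sup\varnothing=-\infty .$$
The set $\mathcal C_\gamma$ contains every point joined to $S_0$ by a path in $\mathcal A$ on which $g\ge\gamma$.

For comparison, SafeOpt calls $a$ reachable if $g(a')-\gamma-L\|a-a'\|\ge0$ for some $a'$ already reached. On a convex domain, $g\ge\gamma$ then holds on the segment from $a'$ to $a$, so all reachable points lie in $S_0\cup\mathcal C_\gamma$. The reachable sets of [2], [4] can also jump across gaps in $\mathcal A$ or use a different $a'$ for each constraint. We make no optimality claim about points reached only in those ways.

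We measure memory as in [9]. A *learner with $m$ states* uses $\log_2m$ bits. Each state either prescribes an experiment or stops and prescribes an output $\hat a$. After an experiment, the next state is a randomized function of the current state and the measurement.

Thus everything retained between experiments is counted, including the parameter being applied and any clock. The fixed program, which describes $\mathcal A$ and $S_0$, and the arithmetic within one transition are not counted. We denote the $n$th experiment by $a_n$ and set $a_n=\hat a$ after stopping.

Throughout, $c$ and $C$ are positive constants that depend only on $d,q,L,\sigma,B$.

## III. Safe learning algorithm

The algorithm walks randomly through a coarse partition of $\mathcal A$ and occasionally probes its current cell at finer resolutions. Both activities use a single statistical test, which we describe first.

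### A. Estimation with a bounded counter

Set $s=2\sqrt{B^2+\sigma^2}$ and fix an integer $\Lambda\ge1$. Suppose we can draw independent copies of a random variable $X$ with mean $\mu$.

For a tolerance $\eta>0$, let $M=\lceil s/\eta\rceil$ and $H=8M\Lambda$, and let $\psi$ be the projection onto $[-M,M]$. The *sign test* starts a counter at $W=0$. For each draw, it adds
$$Y=\lfloor\psi(X/s)+U\rfloor+\zeta,$$
where $U$ is uniform on $[0,1)$ and $\zeta$ is uniform on $\{-1,1\}$, both drawn afresh. It returns $+$ once $W\ge H$ and $-$ once $W\le-H$. The test *errs* if it returns $-$ although $\mu\ge\eta$, or $+$ although $\mu\le-\eta$.

**Lemma 1.** *The running counter takes fewer than $2H$ values, and the expected number of draws is at most $8H^2$. If $\operatorname{Var}X\le s^2$, the test errs with probability at most $e^{-\Lambda}$.*

*Proof.* We have $|Y|\le2M$ and $\mathbb EY^2\ge1$. Hence $|W|\le2H$ up to and including the stopping time $\nu$.

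If $|\mathbb EY|\ge1/(4H)$, optional stopping gives $|\mathbb EY|\,\mathbb E[\nu\wedge n]\le2H$. Otherwise, each step before $\nu$ increases $W^2$ in conditional expectation by $2W\mathbb EY+\mathbb EY^2\ge1/2$, so $\mathbb E[\nu\wedge n]/2\le4H^2$. In both cases, $\mathbb E\nu\le8H^2$.

Now let $\mu\ge\eta$. Then $X'=(X-\mu)/s+1/M\le X/s$. Replacing $X/s$ with $X'$ gives an increment $Y'\le Y$. We have $\mathbb EX'^2\le2$ and $|x-\psi(x)|\le x^2/(4M)$. The random rounding is unbiased and has variance at most $1/4$. Therefore,
$$\mathbb EY'\ge\frac1{2M},\qquad \mathbb EY'^2\le4 .$$
Take $\lambda=1/(8M)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\lambda Y}\le\mathbb Ee^{-\lambda Y'}\le1-\frac{\lambda}{2M}+4\lambda^2=1 .$$
So $e^{-\lambda W}$ is a nonnegative supermartingale, and $W$ reaches $-H$ or below with probability at most $e^{-\lambda H}=e^{-\Lambda}$. The case $\mu\le-\eta$ is symmetric. ∎

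To estimate $\mu$ within an interval $I$, we use *bisection with tolerance $\eta$*. Apply the sign test to $X-\theta$, where $\theta$ is the midpoint of the current interval. Keep the upper half after $+$ and the lower half after $-$. Once the length is at most $2\eta$, return the midpoint. This takes $O(\ln(2+|I|/\eta))$ tests, and only $O(1+|I|/\eta)$ different intervals and outputs can occur.

**Lemma 2.** *If no test errs, the output is within $2\eta$ of the projection $\bar\mu$ of $\mu$ onto $I$.*

*Proof.* The answer $+$ implies $\mu>\theta-\eta$. As $\theta\in I$, it follows that $\bar\mu\ge\min\{\mu,\theta\}>\theta-\eta$. The answer $-$ is symmetric. Hence $\bar\mu$ stays within $\eta$ of the current interval, whose final half-length is at most $\eta$. ∎

### B. Storing the record as an offset

Set $\alpha=\varepsilon/4$ and $r_j=2^{-j}\gamma/4$. Let $J$ be the least integer with $r_J\le\alpha/2$. Then $J\ge1$ and $r_J>\alpha/4$.

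Partition $\mathbb R^d$ into nested grids of half-open cubes, with side $r_j/(L\sqrt d)$ at level $j=0,\dots,J$. Within a level-$j$ cube, $f$ and $g$ vary by at most $r_j$. For each cube $Q$ that meets $\mathcal A$, fix a representative $a(Q)\in Q\cap\mathcal A$. A level-0 cube that meets $S_0$ is a *seed cube*, and we choose its representative in $S_0$.

A *probe* starts at a level-0 cube $Q_0$ that meets $\mathcal A$. Let $Q_0\supset Q_1\supset\dots\supset Q_J$ be obtained by choosing each child uniformly at random. Let $J'$ be the last level whose cube meets $\mathcal A$. The points $x_j=a(Q_j)$, $0\le j\le J'$, are the *candidates* of the probe. The learner draws a child only when it needs it and forgets it on the way back.

We add a formal level $-1$ with $f(x_{-1})=0$. With $B'=\alpha\lceil B/\alpha\rceil$, define
$$I_{-1}=[-B',B'],\qquad I_j=[0,r_j+3\alpha]\quad(j\ge0),$$
$$\eta_j=\frac{\alpha}{32\min\{j+2,\,J-j+1\}^2}\quad(-1\le j\le J).$$
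Consecutive tolerances differ by a factor of at most 4, and
$$\sum_{j=-1}^J2\eta_j<\frac{\alpha}{16}\cdot\frac{\pi^2}{3}<\frac\alpha4. \tag{1}$$

The *record* $\tau$ is a multiple of $\alpha$ in $I_{-1}$. At level $j$, the learner holds only an offset $o$, which represents the value $o+f(x_j)$.

For $|j-k|=1$, the routine Convert$(o,j,k)$ estimates $o+f(x_j)-f(x_k)$ by bisection in $I_k$ with tolerance $\eta_k$. If $j,k\ge0$, each draw is $o+2\hat f(x_j)$ or $o-2\hat f(x_k)$, chosen by a fair coin. If one level is $-1$, each draw is $o\pm\hat f(x_0)$ with the appropriate sign. Every draw uses one experiment, has the required mean, and has variance at most $s^2$ under Assumption 4.

**Algorithm 1** (Probe, in learning or search mode)

1. Set $j=-1$ and move $\tau$ into the register $o$. Keep no other copy of $\tau$.
2. While $j<J'$, compute $o'=$ Convert$(o,j,j+1)$, and then:
   - In search mode, if $o'\le2\alpha$, stop the learner with output $x_{j+1}$.
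   - If $o'>r_{j+1}+2\alpha$, *reject* level $j+1$ and go to step 3.
   - Otherwise, *accept* it: set $o\leftarrow o'$ and $j\leftarrow j+1$.
3. While $j\ge0$, set $o\leftarrow$ Convert$(o,j,j-1)$ and $j\leftarrow j-1$.
4. The new record $\tau'$ is a multiple of $\alpha$ nearest to $o$.

The next lemma shows that a probe that finds nothing better restores the record exactly. Errors therefore do not accumulate from one probe to the next.

**Lemma 3.** *Let Assumptions 3 and 4 hold, suppose no test errs, and put $F=\max_{0\le j\le J'}f(x_j)$.*

*(a) In learning mode, $\tau'\ge\tau$ and $|\tau'-\max\{\tau,F\}|<\alpha$. If $F\le\tau$, then $\tau'=\tau$.*

*(b) In search mode, either the learner stops with $f(\hat a)>\tau-9\alpha/4$, or $F<\tau-\alpha$ and $\tau'=\tau$.*

*Proof.* Put $\tau_{-1}=\tau$, $\tau_j=\max\{\tau_{j-1},f(x_j)\}$, and $e_j=\sum_{k=0}^j2\eta_k<\alpha/4$. Let $o_j$ be the offset computed for level $j$ in step 2, and $o_{-1}=\tau$. We claim that at level $-1$ and at each accepted level,
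$$|o_j-(\tau_j-f(x_j))|\le e_j. \tag{2}$$
This is clear for $j=-1$. If it holds for $j-1$, the mean estimated in the next conversion is within $e_{j-1}$ of $\tau_{j-1}-f(x_j)$. The projection of the latter number onto $I_j$ is $\min\{\tau_j-f(x_j),r_j+3\alpha\}$. Projections are nonexpansive, so Lemma 2 gives
$$\bigl|o_j-\min\{\tau_j-f(x_j),\,r_j+3\alpha\}\bigr|\le e_j. \tag{3}$$
If $o_j\le r_j+2\alpha$, the minimum must equal its first argument. This proves (2).

If level $j$ is rejected, (3) gives $\tau_j-f(x_j)>r_j+7\alpha/4$, and so $\tau_j=\tau_{j-1}$. All later candidates lie in $Q_j$. Hence
$$f(x_k)<\tau_{j-1}-7\alpha/4\qquad(j\le k\le J'). \tag{4}$$
Consequently, the level $\ell$ at which step 3 begins satisfies $\tau_\ell=\max\{\tau,F\}$, whether or not a rejection occurred.

Next, $\tau_\ell-f(x_j)\in I_j$ for every $j\le\ell$. For $j=-1$, this follows from $|f|\le B$. For $j\ge0$, the number is nonnegative. It is at most $r_j+3\alpha$ because $\tau_j-f(x_j)<r_j+9\alpha/4$ by (2), and $f(x_k)-f(x_j)\le r_j$ for $k>j$.

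Projection onto $I_j$ therefore cannot increase the distance to $\tau_\ell-f(x_j)$. By Lemma 2, the conversion into level $j$ in step 3 adds at most $2\eta_j$ to the error. With (1) and (2), the final offset satisfies $|o-\tau_\ell|<\alpha/2$. Since $\tau\le\tau_\ell$ and $\tau$ is a multiple of $\alpha$, rounding gives all three claims of (a).

In search mode, if the learner stops at level $j$, then (3) gives $\tau-f(x_j)\le\tau_j-f(x_j)<9\alpha/4$. If it does not stop, each computed $o_j$ exceeds $2\alpha$. Then (3) gives $\tau_j-f(x_j)>7\alpha/4$, so $\tau_j=\tau$ by induction. Together with (4), this shows $F<\tau-\alpha$. The probe has then run as in learning mode, and (a) gives $\tau'=\tau$. ∎

### C. The algorithm

Let $V$ be the set of level-0 cubes that meet $\mathcal A$. Set
$$N=|V|,\qquad Z=2^{dJ},\qquad p=\min\{1,Z/N\},\qquad D=8\cdot3^dN^2+4NZ/p .$$
These quantities satisfy
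$$N\le C\gamma^{-d},\qquad NZ\le C\varepsilon^{-d},\qquad D\le C(N^2+NZ),\qquad pD\le CNZ. \tag{5}$$

To *check* a cube $Q\in V$, run the sign test on $\hat g_i(a(Q))-5\gamma/8$ with tolerance $\gamma/8$, for each $i$ in turn. The cube passes if all answers are $+$. When no test errs, passing implies $g(a(Q))>\gamma/2$, and $g(a(Q))\ge3\gamma/4$ implies passing.

The walk moves on $V$ and an additional root vertex. From the root, it proposes a uniformly random seed cube. From a cube $Q$, it draws a uniform shift in $\{-1,0,1\}^d$. If the shift is zero and $Q$ is a seed cube, it moves to the root. Otherwise, it proposes the shifted cube, or $Q$ itself if the shifted cube is not in $V$. It checks the proposed cube and moves there only if the cube passes.

Fix $\delta\in(0,1)$ and a tuning parameter $\rho\in[\delta/4,1/2]$. An *epoch* starts at the root and repeats the following:

1. Make one step of the walk.
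2. If the walk is at a cube, probe it with probability $p$.
3. End the epoch with probability $\rho/D$.

**Lemma 4.** *Under Assumptions 1–3, let $qe^{-\Lambda}\le1/2$ and $a^*\in\mathcal C_\gamma$. With probability at least $1-\rho$, a complete epoch contains a probe with a candidate $x$ such that $f(x)\ge f(a^*)-\alpha/2$.*

*Proof.* Let $\pi(Q)$ be the probability that $Q$ passes, and let $n_0\le N$ be the number of seed cubes. By Assumption 2, the walk is a Markov chain. It is reversible with weight $\pi(Q)$ at $Q$ and weight $n_0/3^d$ at the root. The conductance is $\pi(Q)\pi(Q')/3^d$ between adjacent cubes, and $\pi(Q)/3^d$ between a seed cube and the root. We restrict the chain to the communicating class of the root, whose total weight is at most $2N$.

Consecutive points of the sequence leading to $a^*$ lie in equal or adjacent cubes. Each such cube has $g(a(Q))\ge3\gamma/4$, and thus $\pi(Q)\ge1/2$. So the root is joined to the cube $Q^*\ni a^*$ by at most $N$ edges, each of resistance at most $4\cdot3^d$.

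We use two standard identities [14]. The mean commute time between two vertices equals the total weight times their effective resistance. The mean return time to a vertex equals the total weight divided by the weight of that vertex. Hence the walk reaches $Q^*$ in at most $8\cdot3^dN^2$ expected steps and returns to it in at most $4N$.

At each visit to $Q^*$, independently with probability $p/Z$, a probe occurs with $a^*\in Q_J$. Its candidate $x_J$ satisfies $f(x_J)\ge f(a^*)-r_J$. If the epoch never ended, the expected step of the first such probe would be at most $D$. The epoch ends before that step with probability at most $D\cdot\rho/D=\rho$. ∎

Let $K$ be the least positive integer with $(K+1)\rho^K\le\delta/2$. Then $K=1$ for $\rho=\delta/4$, and always $K\le\lceil2\log_2(4/\delta)\rceil$.

**Algorithm 2** (Safe learner)

1. Make up to $K$ attempts, each as follows:
   - Set $\tau=-B'$ and run $K$ epochs in learning mode.
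   - Run epochs in search mode. After each one, end the attempt with probability $\rho^2/(4K)$.
2. If no probe has stopped the learner, output a fixed element of $S_0$.

**Theorem 1.** *Let Assumptions 1–3 hold. Run Algorithm 2 with $\Lambda=\lceil C_0\ln(2/(\varepsilon\delta))\rceil$, where $C_0=C_0(d,q,L,\sigma,B)$ is sufficiently large.*

1. *Safety. With probability at least $1-\delta$, we have $g_i(a_n)\ge0$ for all $n$ and $i$.*
2. *Optimality. If Assumption 4 also holds, then with probability at least $1-\delta$, the run is safe and $f(\hat a)\ge f^*_\gamma-\varepsilon$.*
3. *Memory. With $\kappa=1$ for $d\ge3$ and $\kappa=8$ for $d\le2$, the number of states is at most*
$$CK^2\Lambda^{\kappa}\bigl(\varepsilon^{-(d+1)}+\gamma^{1-d}\varepsilon^{-3}\bigr).$$
4. *Experiments. The expected number of experiments before stopping is at most*
$$CK^2\rho^{-3}\Lambda^8\bigl(\varepsilon^{-(d+2)}+\gamma^{-(2d+2)}\bigr).$$

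*Proof.* The expected number of epochs is at most $K(K+4K/\rho^2)\le5K^2/\rho^2$. The expected number of steps is therefore at most $5K^2D/\rho^3$. A step contains at most $q+CJ\ln(2/\varepsilon)$ tests.

By (5), the expected number of tests is bounded by a polynomial in $1/(\varepsilon\delta)$ that does not depend on $\Lambda$. Choose $C_0$ so that this bound times $e^{-\Lambda}$ is at most $\delta/2$, and $qe^{-\Lambda}\le1/2$. Lemma 1 applies to each test conditionally on the past. Thus, with probability at least $1-\delta/2$, no constraint test errs. Under Assumption 4, with probability at least $1-\delta/2$, no test of either kind errs.

*Safety.* Suppose no constraint test errs. Experiments made from the root use points of $S_0$. Any cube $Q$ occupied by the walk has passed a check, so $g(a(Q))>\gamma/2$. Experiments made from $Q$ lie in $Q$ or an adjacent cube. They are within distance $2r_0/L=\gamma/(2L)$ of $a(Q)$ and hence safe. The output is one of these points or an element of $S_0$.

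*Optimality.* We may assume $\mathcal C_\gamma\ne\varnothing$. The walk never uses the result of a probe. By Assumption 2, we may therefore generate in advance the walks and complete candidate lists of all epochs, and let the learner follow them until it stops. These epochs are i.i.d., and the attempts are independent.

For one attempt, let $F_{\rm L}$ and $F_{\rm S}$ be the largest candidate rewards in its learning and search epochs, with $\max\varnothing=-\infty$. Apply Lemma 4 to a point $a^*$ with $f(a^*)\ge f^*_\gamma-\alpha/4$. This gives
$$\mathbb P[F_{\rm L}<f^*_\gamma-3\alpha/4]\le\rho^K .$$

Let $n=\lceil2K/\rho\rceil$. The attempt has fewer than $n$ search epochs with probability at most $(n-1)\rho^2/(4K)\le\rho/2$. By exchangeability, the best of $K$ epochs strictly beats the next $n$ with probability at most $K/(K+n)\le\rho/2$. Hence $\mathbb P[F_{\rm S}<F_{\rm L}]\le\rho$.

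So, outside an event of probability $\delta/2+(K+1)\rho^K\le\delta$, three things hold: no test errs, every attempt has $F_{\rm L}\ge f^*_\gamma-3\alpha/4$, and some attempt has $F_{\rm S}\ge F_{\rm L}$.

On this event, Lemma 3(a) shows that during learning the record never decreases and stays below $F_{\rm L}+\alpha$. It exceeds $F_{\rm L}-\alpha$ after the probe that attains $F_{\rm L}$. By Lemma 3(b), a search probe that does not stop the learner leaves $\tau$ unchanged and has $F<\tau-\alpha<F_{\rm L}$. The learner therefore stops in a probe, at the latest in an attempt with $F_{\rm S}\ge F_{\rm L}$. In whichever attempt it stops,
$$f(\hat a)>\tau-9\alpha/4>F_{\rm L}-13\alpha/4\ge f^*_\gamma-\varepsilon .$$

*Memory.* The following counts hold whether or not tests err. The attempt number, learning epoch number, and mode contribute a factor $K(K+1)$.

During a check, the learner holds its current and proposed vertices, the record, the constraint index, and a counter. This gives at most $CN\varepsilon^{-1}\Lambda\gamma^{-1}\le C\Lambda\gamma^{1-d}\varepsilon^{-3}$ states.

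During a conversion between levels $j-1$ and $j$, it holds the cube $Q_j$, which determines its ancestors. It also holds the old offset, the bisection interval, a counter, the direction of travel, and the coin that selects the experiment. For $j=0$, this gives at most
$$CN\cdot\frac1\varepsilon\cdot\frac\gamma\varepsilon\cdot\frac\Lambda\varepsilon\le C\Lambda\gamma^{1-d}\varepsilon^{-3}$$
states. For $j\ge1$, put $k=J-j$. Then $r_j$ is within a constant factor of $2^k\varepsilon$, and $\eta_j\ge c\varepsilon/(k+1)^2$. The number of states is at most
$$Cr_j^{-d}\Bigl(\frac{r_j}{\eta_j}\Bigr)^2\frac{\Lambda}{\eta_j}\le C\Lambda\varepsilon^{-(d+1)}\,2^{-(d-2)k}(k+1)^6. \tag{6}$$

The learner performs one activity at a time, so these counts add. For $d\ge3$, the sum of (6) over $k$ is at most $C\Lambda\varepsilon^{-(d+1)}$. For $d\le2$, it is at most $C\Lambda J^7\varepsilon^{-3}$, and $J\le C\Lambda$.

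*Experiments.* By Lemma 1, a check takes at most $C\Lambda^2\gamma^{-2}$ experiments in expectation. A probe takes at most $C\Lambda^3\sum_j\eta_j^{-2}\le C\Lambda^8\varepsilon^{-2}$. In expectation, there are at most $5K^2D/\rho^3$ checks and $5K^2pD/\rho^3$ probes. The claim follows from (5) and $\varepsilon\le\gamma$. ∎

The choice $\rho=\delta/4$ minimizes the memory bound and makes the bound on experiments polynomial in $1/\delta$. The choice $\rho=1/2$ makes that dependence polylogarithmic, at a cost of $2\log_2K$ additional bits. In either case, the work per experiment is $O(d)$ arithmetic operations and a bounded number of look-ups in the description of $\mathcal A$ and $S_0$.

## IV. Lower bounds

We now compare Algorithm 2 with all possible learners. The second part of the theorem covers Gaussian noise, so the leading term of the memory is not caused by our weaker noise assumption. The bound on $T$ in that part is the familiar rate for Lipschitz bandits (cf. [13]), included for completeness.

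**Theorem 2.** *Let $\mathcal A=[0,1]^d$ and $\delta\le1/8$, and let $\varepsilon$ be sufficiently small in terms of $d,L,\sigma,B$. Consider an $m$-state learner that, with probability at least $1-\delta$, stops with $f(\hat a)\ge f^*_\gamma-\varepsilon$.*

*(a) If it does so on every problem satisfying Assumptions 1–4, then*
$$m\ge c\,\varepsilon^{-(d+1)}\ln\frac1{\varepsilon\delta}.$$

*(b) If it does so on every such problem with i.i.d. $\mathcal N(0,\sigma^2)$ noise, using at most $T$ experiments in expectation, then*
$$T\ge c\,\varepsilon^{-(d+2)},\qquad m\ge\frac{c\,\varepsilon^{-(d+1)}}{\sqrt{\ln(T/\delta)}}\ln\frac1{\varepsilon\delta}.$$

*Proof.* Take $g_i\equiv1$, so that $\mathcal C_\gamma=\mathcal A$. Choose disjoint open balls $\mathcal B_0,\dots,\mathcal B_P$ of radius $4\varepsilon/L$, with centers $z_j\in\mathcal A$ and $P\ge c\varepsilon^{-d}$. Define
$$f_0(a)=(2\varepsilon-L\|a-z_0\|)_+,\qquad f_j(a)=\max\{f_0(a),\,4\varepsilon-L\|a-z_j\|\}\quad(j\ge1).$$
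These functions are $L$-Lipschitz, and we may assume $4\varepsilon\le\min\{B,\sigma/2\}$. For each $j\ge0$, a successful output under $f_j$ lies in $\mathcal B_j$. For $j\ge1$, the functions $f_j$ and $f_0$ differ only on $\mathcal B_j$, and there by at most $4\varepsilon$.

(a) Use independent Laplace noise of variance $\sigma^2$. Fix $j\ge1$, and let $m_j$ be the number of states whose experiment lies in $\mathcal B_j$. Changing $f_0$ to $f_j$ multiplies each transition probability out of these states by a factor in $[e^{-u},e^u]$, where $u=4\sqrt2\,\varepsilon/\sigma$. All other transitions are unchanged. In particular, the states from which stopping is impossible are the same in both chains. Make these states, and the stopping states, absorbing.

We use the forest formula [15, Ch. 6, Sec. 3], which applies to a finite chain in which every state can reach an absorbing state. A *forest* assigns one successor to each nonabsorbing state without creating a cycle. Its weight is the product of the chosen transition probabilities. The probability of absorption at $w$ from $v$ equals the total weight of forests that lead from $v$ to $w$, divided by the total weight of all forests.

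Each forest weight changes by a factor in $[e^{-um_j},e^{um_j}]$. Let $p_j$ be the probability under $f_0$ of an output in $\mathcal B_j$. The formula gives $1-\delta\le e^{2um_j}p_j$. Since $\sum_{j\ge1}p_j\le\delta$, Jensen's inequality yields
$$m\ge\sum_{j=1}^Pm_j\ge\frac1{2u}\sum_{j=1}^P\ln\frac{1-\delta}{p_j}\ge\frac P{2u}\ln\frac{(1-\delta)P}{\delta}. \tag{7}$$
This proves (a).

(b) Let $T_j$ be the expected number of experiments in $\mathcal B_j$ under $f_0$. By the chain rule, the relative entropy of the run under $f_0$ with respect to the run under $f_j$ is at most $8\varepsilon^2T_j/\sigma^2$. An output in $\mathcal B_0$ has probability at least $7/8$ in the first case and at most $1/8$ in the second. Pinsker's inequality gives $T_j\ge c\varepsilon^{-2}$. Summing over $j$ proves the bound on $T$.

Next, let $R=1+\sqrt{2\ln(2T/\delta)}$. Modify the learner so that it clips each reward measurement to $[-\sigma R,\sigma R]$ before use. This adds no states. A measurement falls outside this interval with conditional probability at most $\delta/T$. So the modified learner succeeds on every $f_j$ with probability at least $1-2\delta$.

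For a mean $\sigma t$ with $0\le t\le1/2$, the log-likelihood of the clipped measurement has a derivative in $t$ of magnitude at most $R+2$. Inside the interval, this follows from the Gaussian density. At the two endpoints, it follows from the bound $\varphi(x)/(1-\Phi(x))\le x+1$, $x\ge0$, on the standard normal hazard rate. The argument for (7) therefore applies with $u=4\varepsilon(R+2)/\sigma$ and with $2\delta$ in place of $\delta$. ∎

**Corollary 1.** *Let $\mathcal A=[0,1]^d$ with $d\ge3$, let $\delta\le1/8$, and let $\sqrt\varepsilon\le\gamma\le1$. For sufficiently small $\varepsilon$, the least memory of a learner with guarantees 1 and 2 of Theorem 1 is*
$$(d+1)\log_2\frac1\varepsilon+\log_2\ln\frac1{\varepsilon\delta}+O(1)$$
*bits, where the $O(1)$ term is bounded uniformly in $\varepsilon,\gamma,\delta$.*

*For $d=2$ and fixed $\gamma$ and $\delta\le1/8$, the least memory is $3\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits.*

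*In both cases, for fixed $\delta$, Algorithm 2 attains this memory with $\varepsilon^{-(d+2)}\operatorname{polylog}(1/\varepsilon)$ expected experiments. Up to the logarithmic factor, no learner needs fewer.*

*Proof.* For $d\ge3$ and $\gamma\ge\sqrt\varepsilon$, both $\gamma^{1-d}\varepsilon^{-3}$ and $\gamma^{-(2d+2)}$ are at most $\varepsilon^{-(d+1)}$. For $d=2$ and fixed $\gamma$, both are $O(\varepsilon^{-3})$. Apply Theorem 1 with $\rho=\delta/4$, so that $K=1$, and compare with Theorem 2. The proof of the bound on $T$ did not use the memory restriction. ∎

## V. Conclusions

The safety guarantee of CoLSafe can be obtained on arbitrary bounded parameter sets, under a variance bound alone, and with logarithmic memory. In the range of Corollary 1, safe optimization takes the space of about $d+1$ numbers at precision $\varepsilon$. No learner can use substantially less, even if it may violate the constraints.

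Some cases remain open. At fixed confidence, our bounds place the leading memory constant between $d+1$ and $d+2$ when $d=1$ or $\gamma=\varepsilon$. For small margins, the random walk adds a term $\gamma^{-(2d+2)}$ to the number of experiments, and we do not know whether logarithmic memory forces this cost. The constants have not been optimized, and the algorithm has not been tested on hardware.
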